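\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cO}{\mathcal O}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\RPhi}{\mathcal R_\Phi}
\newcommand{\Bin}{B_{\rm in}}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\SSum}{\#\mathrm{SubsetSum}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\vol}{vol}

\title[Quadrature by counting subset sums]{A square-root law for the quadrature of ReLU networks}
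\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that a ReLU network with rational parameters and $n$ hidden neurons
can be integrated over $[0,1]^d$ deterministically, with error at most $2^{-m}$
times its $L^1$ norm, in $2^{\cO(\sqrt{nm})}(m+n)^{\cO(n)}$ bit operations times
a fixed polynomial in its encoding length. The dimension and the weights enter
only through this polynomial. The same bound holds for the volume of a cube cut
by $n$ arbitrary rational halfspaces, with relative error $2^{-m}$. For randomized
algorithms, the constant in front of $\sqrt{nm}$ can be made arbitrarily small if
and only if the solutions of Subset Sum can be counted in subexponential time.
\end{abstract}
\maketitle

\section{Introduction}

Fast convergence of a quadrature method normally rests on smoothness of the
integrand. Monte Carlo integration needs none, but spends work of order $4^m$ on
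$m$ correct bits. Sparse grids~\cite{BG} do better if mixed derivatives are
available. A ReLU network has kinks in arbitrary directions and lacks such
derivatives. It does, however, come with a finite description that an algorithm
can read.

Gr\"undler et al.~\cite{GMP} use this description for certified adaptive
quadrature, and Baharlouei et al.~\cite{BBMPZ} integrate networks with one hidden
layer exactly in two dimensions. Feischl, Gr\"a\ss le, and Zehetgruber reduce
satisfiability to quadrature in~\cite{FGZhard}, and quadrature to $\#\mathrm{SAT}$
in~\cite{FGZ}. With the counting algorithm of~\cite{ETH}, they obtain the error
$N^{-c_\Phi\sqrt{\log\log N}}$ from work $N\geq N_{0,\Phi}$ for each network $\Phi$.
Since the integral of a fixed rational network is a computable rational number,
the essential part of such a bound is its dependence on $\Phi$. For input dimension
$d$ and $P_\Phi$ parameters, the size parameter $S$ of their formula is at least
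of order $(d+P_\Phi)m$. Their runtime bound $2^{\cO(S/\sqrt{\log S})}$ is therefore
$2^{o(m)}$ only if $d+P_\Phi=o(\sqrt{\log m})$. This raises the question of how many
Boolean variables one really has to count over to obtain $m$ bits of the integral.

The question is tied to the volume of a cube cut by halfspaces. The exact volume
is $\#\mathrm P$-hard already for one halfspace~\cite{DF}, and the vertex
formulas~\cite{Brion,Lawrence,Barvinok} can have exponentially many terms in $d$.
Random walks approximate the volume of any convex body~\cite{DFK}. Deterministic
approximation schemes are due to Li and Shi~\cite{LS} and Ando and Kijima~\cite{AK}
for knapsack polytopes, and to Gunluk~\cite{Gunluk} for a fixed number of constraints
from a class that also contains nonlinear ones. The runtime bounds of all these
approximation methods contain a power of the reciprocal error, that is, a factor
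$2^{\Theta(m)}$.

We prove that counting problems with $\cO(\sqrt{nm}+n)$ variables suffice, where
$n$ is the number of hidden neurons or of halfspaces. This number depends neither on
the dimension nor on the bit length of the weights. In contrast to~\cite{FGZ}, we
solve many counting problems, and they are instances of Subset Sum. Even if each is
solved by enumeration, the total cost for an input of length $\Bin$ is
\[
    \poly(\Bin)\,2^{\cO(\sqrt{nm})}(m+n)^{\cO(n)}.
\]
Thus work $\poly(\Bin)N$ gives the error $N^{-c(\log N)/n}$, with an absolute constant
$c>0$, for all rational networks with $n\leq c\log N/\log\log N$. The error is
relative to the $L^1$ norm, so the estimate remains meaningful for bumps of tiny
support such as those tested in~\cite{FGZ}. For volumes, we obtain a deterministic
approximation scheme that allows coefficients of both signs. Its cost is
subpolynomial in the reciprocal error for fixed $n$, and it remains fully polynomial
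for $n=\cO(\log d/\log\log d)$. The constants are large, and we make no claim about
practical performance.

The idea is that the $k$ most influential inputs smooth the integrand once they are
integrated out. The joint effect of all other inputs can then be replaced by a
trigonometric polynomial with about $2^{\cO(nm/k)}$ terms, while the $k$ selected
inputs are handled by counting vertices at cost about $2^k$.
Section~\ref{sec:upper} carries this out. Section~\ref{sec:lower} reverses the
reduction and shows that the exponent $\sqrt{nm}$ is sharp for $n=o(m/\log^2m)$,
unless the solutions of Subset Sum can be counted in randomized subexponential time.

\section{Deterministic quadrature via \texorpdfstring{$\SSum$}{\#SubsetSum}}
\label{sec:upper}

Let $\sigma(y):=\max\{y,0\}$. We consider networks $\Phi$ with rational parameters and
scalar realization
\[
    \RPhi(x)=W_L\sigma(\cdots\sigma(W_1x+b_1)\cdots)+b_L,\qquad x\in[0,1]^d,
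\]
and let $n\geq1$ be the total number of neurons in the hidden layers. We say that
$Q\in\Q$ \emph{integrates $\Phi$ to $m$ bits} if
\begin{equation}\label{eq:goal}
    \Bigl|Q-\int_{[0,1]^d}\RPhi(x)\,dx\Bigr|\leq2^{-m}\|\RPhi\|_{L^1([0,1]^d)}.
\end{equation}
An instance of $\SSum$ with $k$ items consists of $w_0,\ldots,w_k\in\Z$ and asks for
the number of $\eps\in\{0,1\}^k$ with $\sum_{i=1}^kw_i\eps_i=w_0$.

Throughout, $\Bin$ is the binary encoding length of the input, with matrices stored
densely, and $\log$ has base two. Unless stated otherwise, the constants $C,c>0$,
those in $\cO(\cdot)$, and the degrees of polynomials are absolute. We write $|\cdot|$
for the Euclidean norm and $\preceq$ for the semidefinite order. The \emph{spectrum}
of $f$ is the support of $\widehat f(\xi)=\int f(y)e^{-2\pi\ii\xi\cdot y}\,dy$.

We use the following facts from~\cite[Section~5]{LV}. Log-concavity is preserved by
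linear images and independent sums. A log-concave density $f$ on $\R^n$ with mean
$\mu$ and covariance $\Gamma$ satisfies
\begin{equation}\label{eq:LV}
    \|f\|_\infty\leq\frac{(Cn)^{n/2}}{\sqrt{\det\Gamma}},\qquad
    f(y)\geq\frac{C^{-n}}{\sqrt{\det\Gamma}}
    \quad\text{if }|\Gamma^{-1/2}(y-\mu)|\leq\frac19.
\end{equation}
For $n=1$, $\mu=0$, and $\Gamma=1$, one has $f\leq1$ and
$\int_{|y|>a}f\leq e^{1-a}$. We call a real random variable \emph{standard} if it has
a log-concave density, mean zero, and variance in $[1/4,1]$.

\begin{lemma}\label{lem:standard}
The density $f$ of a standard variable $X$ satisfies $f\leq2$ and
$\|f(\cdot-h)-f\|_1\leq4|h|$. Moreover,
\[
    \E e^{uX}\leq e^{Cu^2}\quad(|u|\leq1/2),\qquad
    |\E e^{2\pi\ii uX}|\leq e^{-c\min\{u^2,1\}}\quad(u\in\R).
\]
\end{lemma}
\begin{proof}
Rescaling gives $f\leq2$. Since $f$ is unimodal, its variation is at most $4$.
The next bound follows from $\E e^{uX}\leq1+u^2\E[X^2e^{|X|/2}]$ and the tail estimate.
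For the last one, let $u\neq0$ and let $X'$ be the difference of two independent
copies of $X$. Its density is at most $2$, and $\Prob(|X'|\leq2)\geq1/2$. With
$\delta:=\min\{|u|,1\}/96$, the set of $|y|\leq2$ with
$\operatorname{dist}(uy,\Z)\leq\delta$ has length at most
$(4|u|+2)2\delta/|u|\leq1/8$. Hence $\operatorname{dist}(uX',\Z)>\delta$ with
probability at least $1/4$, and
\[
    1-|\E e^{2\pi\ii uX}|^2=\E[1-\cos(2\pi uX')]
    \geq8\,\E\operatorname{dist}(uX',\Z)^2\geq2\delta^2.\qedhere
\]
\end{proof}

We now describe the setting of the main error estimate. For $m,n,d\in\N$ and an integer
$r\geq8$, put
\begin{equation}\label{eq:parameters}
    \bar m:=m+n+r+\lceil\log d\rceil,\qquad q:=C_0\bar m^3,\qquad
    t:=\lceil4m/r\rceil+12n\lceil\log q\rceil.
\end{equation}
Here $C_0$ is a sufficiently large absolute integer. The constants $C,c$ in the error
estimates do not depend on it. Let $v_1,\ldots,v_D\in\R^n$ with $D\leq dq^2$. For an
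index set $J$, write $\Sigma_J:=\sum_{i\in J}v_iv_i^\top$, and let
$\Sigma:=\Sigma_{\{1,\ldots,D\}}$ and $\Delta:=(\det\Sigma)^{-1/2}$.
Suppose that $J_0,\ldots,J_{r+q}$ are disjoint index sets of size $n$ such that the
matrices $V_s:=(v_i)_{i\in J_s}$ are invertible and
\begin{equation}\label{eq:spanner}
    |V_s^{-1}v_i|_\infty\leq2,\quad\text{and hence}\quad
    v_iv_i^\top\preceq4n\Sigma_{J_s},\qquad
    \text{for all }i\notin J_0\cup\cdots\cup J_{s-1}.
\end{equation}
We call $\cH:=J_0\cup\cdots\cup J_r$ the \emph{head} and its complement $\cT$ the
\emph{tail}. Such splittings are familiar from the study of Boolean threshold
functions~\cite{Servedio}. Let $\cF\subseteq\cT$ consist of the indices that belong to
no $J_s$. We assume the normalization
\begin{equation}\label{eq:normalization}
    q^{-6}I\preceq\Sigma_{J_r}+\Sigma_\cF\preceq q^{-5}I.
\end{equation}

The frequencies are taken from $r$ hyperbolic crosses, one for each of the bases
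$V_1,\ldots,V_r$. Define
\[
    \Xi:=\bigcup_{l\in\N_0^n,\ |l|_1\leq t}\ \prod_{j=1}^n[-2^{l_j},2^{l_j}],\qquad
    \xi_{s,z}:=(\Sigma_{J_s}+\Sigma_\cF)^{-1}V_sz,
\]
and let $\Lambda$ be the set of all $\nu\in\Z^n$ with $|\nu-\xi_{s,z}|_\infty\leq q^5$
for some $1\leq s\leq r$ and $z\in\Xi\cap\Z^n$. The set $\Xi$ consists of at most
$2^{t+n}$ boxes with at most $3^n2^t$ integer points each. Thus
\begin{equation}\label{eq:Lambda}
    \#\Lambda\leq r\,6^n4^t(3q^5)^n\leq4^tq^{6n},
\end{equation}
and $\Lambda$ can be listed in this many steps. Finally, we use the window
$\chi(y):=\prod_{j=1}^n\chi_1(y_j)$, where
\[
    \chi_1(y):=\sum_{j=q+1}^{2q}\binom{2q}{j}\cos^{2j}(\pi y)\sin^{4q-2j}(\pi y)
    \quad\text{for }|y|\leq1/2
\]
and $\chi_1(y):=0$ otherwise. The sum is a binomial tail probability. It is also a
trigonometric polynomial of period one and degree at most $2q$, which vanishes to
order $2q+2$ at $\pm1/2$. Hence $\chi_1\in C^{2q}(\R)$, and the inequalities of
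Hoeffding and Bernstein give
\begin{equation}\label{eq:window}
    0\leq\chi_1\leq1,\qquad\chi_1\geq1-e^{-q/4}\text{ on }[-\tfrac16,\tfrac16],\qquad
    \|\chi_1^{(q)}\|_1\leq(4\pi q)^q.
\end{equation}

\begin{lemma}\label{lem:surrogate}
Assume~\eqref{eq:parameters}--\eqref{eq:normalization}. Let $X_1,\ldots,X_D$ be
independent standard variables, let $y_*,z_*\in\R^n$ with $|y_*|_\infty\leq1/12$, and put
\[
    Y:=y_*+\sum_{i\in\cT}v_iX_i,\qquad Z:=z_*-\sum_{i\in\cH}v_iX_i.
\]
Then the continuous density $G$ of $Z$ satisfies
\begin{equation}\label{eq:surrogate}
    \Bigl|\E G(Y)-\sum_{\nu\in\Lambda}
    \E\bigl[\chi(Z)e^{-2\pi\ii\nu\cdot Z}\bigr]\,\E e^{2\pi\ii\nu\cdot Y}\Bigr|
    \leq2^{-m}q^{-n}\Delta.
\end{equation}
\end{lemma}
\begin{proof}
For bounded continuous $g$, write
\[
    c_\nu(g):=\int g(y)\chi(y)e^{-2\pi\ii\nu\cdot y}\,dy,\quad
    \varphi(\nu):=\E e^{2\pi\ii\nu\cdot Y},\quad
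    \mathcal E(g):=\E g(Y)-\sum_{\nu\in\Lambda}c_\nu(g)\varphi(\nu).
\]
We have to bound $\mathcal E(G)$. We split $G$ into a small part and a part with
known spectrum, and estimate the linear functional $\mathcal E$ on each.

\emph{Splitting the density.}
Fix a bounded probability density $\kappa$ on $\R$ with finite first moment and
spectrum in $[-1,1]$, for instance a rescaled fourth power of $\sin(y)/y$. Put
$\kappa_a(y):=a\kappa(ay)$. By Lemma~\ref{lem:standard}, the density $f$ of a
standard variable satisfies $\|f-f*\kappa_a\|_1\leq C/a$. Consequently,
$f=\sum_{l\geq0}f_l$ in $L^1$, where $f_0:=f*\kappa_1$ and
$f_l:=f*(\kappa_{2^l}-\kappa_{2^{l-1}})$. Here $\|f_l\|_1\leq C2^{-l}$, and $f_l$ has
spectrum in $[-2^l,2^l]$.

Let $\rho_s$ be the density of $-\sum_{i\in J_s}v_iX_i$, translated by $z_*$ if $s=0$,
so that $G=\rho_0*\cdots*\rho_r$. For $1\leq s\leq r$, expand each factor of the joint
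density of $(X_i)_{i\in J_s}$, separate the terms with $|l|_1\leq t$ from the others,
and apply the linear map $-V_s$. This gives $\rho_s=\rho_s^{\rm lo}+\rho_s^{\rm hi}$,
where $\rho_s^{\rm lo}$ has spectrum in $V_s^{-\top}\Xi$ and
\[
    \|\rho_s^{\rm hi}\|_1\leq C^n\sum_{|l|_1>t}2^{-|l|_1}\leq q^n2^{-t/2}\leq1.
\]
Put $h:=\rho_1^{\rm hi}*\cdots*\rho_r^{\rm hi}$ and $g:=G-\rho_0*h$. Each term in
the expansion of $g$ contains a factor $\rho_s^{\rm lo}$. Thus $g\in L^1\cap L^\infty$
has spectrum in
\[
    \Omega:=\bigcup_{s=1}^rV_s^{-\top}\Xi,\qquad\text{while}\qquad
    \|h\|_1\leq q^{nr}2^{-tr/2}.
\]

\emph{The small part.}
From~\eqref{eq:spanner} and~\eqref{eq:normalization}, we obtain
\begin{equation}\label{eq:covariances}
    \Sigma_\cT\preceq4n^2q\,\Sigma_{J_r}+\Sigma_\cF\preceq q^{-3}I,\qquad
    \Sigma\preceq(1+4n^2r)(\Sigma_{J_0}+\Sigma_\cT).
\end{equation}
Let $Y'$ be either $Y$ or uniformly distributed on $[-1/2,1/2]^n$. In both cases its
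covariance dominates $\Sigma_\cT/4$. The function $y\mapsto\E\rho_0(Y'-y)$ is thus a
log-concave density whose covariance dominates $(\Sigma_{J_0}+\Sigma_\cT)/4$.
By~\eqref{eq:LV} and~\eqref{eq:covariances}, it is bounded by $q^n\Delta$. Hence
$\E|(\rho_0*h)(Y')|\leq\|h\|_1q^n\Delta$. The second choice of $Y'$ bounds every
$|c_\nu(\rho_0*h)|$. Using~\eqref{eq:Lambda}, $r\geq8$, and
$2^{-tr/4}\leq2^{-m}q^{-3nr}$, we conclude that
\begin{equation}\label{eq:high}
    |\mathcal E(\rho_0*h)|\leq(1+\#\Lambda)\|h\|_1q^n\Delta
    \leq2q^{nr+7n}2^{-tr/4}\Delta\leq\tfrac12\,2^{-m}q^{-n}\Delta.
\end{equation}

\emph{Frequencies far from the spectrum.}
For $g$, crude bounds suffice. Since $\Sigma\preceq4nD\Sigma_{J_0}$,
\[
    \|g\|_\infty\leq2\|\rho_0\|_\infty\leq2^{n+1}|\det V_0|^{-1}
    \leq2^{n+1}(4nD)^{n/2}\Delta.
\]
If $V_s^\top\xi\in\Xi$ with $s\leq r$, then~\eqref{eq:spanner}
and~\eqref{eq:normalization} give $q^{-6}|\xi|^2\leq4nD|V_s^\top\xi|^2\leq4n^2D4^t$.
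Thus $\Omega$ lies in the ball of radius $R:=2nq^3\sqrt D\,2^t$.
By~\eqref{eq:parameters},
\begin{equation}\label{eq:crude}
    (7Rq^2)^n\|g\|_\infty\leq e^{C\bar m^2\log q}\Delta.
\end{equation}

Let $j\geq q^2$ be an integer and let $\delta_0$ be the Dirac measure. The function
$\widetilde\chi_1:=\chi_1-(\delta_0-\kappa_j)^{*q}*\chi_1$ has spectrum in $[-j,j]$.
Applying $\|f-f*\kappa_j\|_1\leq C\|f'\|_1/j$ a total of $q$ times and
using~\eqref{eq:window} gives
\[
    \|\chi_1-\widetilde\chi_1\|_1\leq(4\pi Cq/j)^q\leq j^{-q/4}.
\]
The $n$-fold tensor product $\widetilde\chi$ therefore satisfies
$\|\chi-\widetilde\chi\|_1\leq2nj^{-q/4}$. If
$j<\operatorname{dist}_\infty(\nu,\Omega)\leq j+1$, then $\nu$ is outside the spectrum
of $g\widetilde\chi$, and so $|c_\nu(g)|\leq2nj^{-q/4}\|g\|_\infty$. There are at most
$(7Rj)^n$ such $\nu\in\Z^n$. Summation over $j$ yields
\begin{equation}\label{eq:far}
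    \sum_{\operatorname{dist}_\infty(\nu,\Omega)>q^2}|c_\nu(g)|
    \leq(7R)^ne^{-q}\|g\|_\infty.
\end{equation}

\emph{Frequencies near the spectrum.}
Let $\nu\in\Z^n\setminus\Lambda$ with $|\nu-\xi|_\infty\leq q^2$ and
$V_s^\top\xi\in\Xi$ for some $1\leq s\leq r$. We claim that
$\nu^\top\Sigma_\cF\nu>q^2$. Otherwise,
$\xi^\top\Sigma_\cF\xi\leq2q^2+2nq^{-1}\leq3q^2$. Rounding $V_s^\top\xi$ towards zero
gives $z\in\Xi\cap\Z^n$ with
\[
    |V_s^\top\xi-z|^2+\xi^\top\Sigma_\cF\xi\leq4q^2.
\]
The left-hand side is a nonnegative quadratic function of $\xi$ with minimizer
$\xi_{s,z}$. Its quadratic part has the matrix
$\Sigma_{J_s}+\Sigma_\cF\succeq(\Sigma_{J_r}+\Sigma_\cF)/(4n^2)\succeq q^{-7}I$.
Hence $|\nu-\xi_{s,z}|_\infty\leq q^2+2q^{9/2}\leq q^5$, which contradicts
$\nu\notin\Lambda$.

The claim implies $\sum_{i\in\cT}\min\{(v_i\cdot\nu)^2,1\}\geq q$. This is clear if each
of $J_{r+1},\ldots,J_{r+q}$ contains an index with $|v_i\cdot\nu|\geq1$. If one of them
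does not, then~\eqref{eq:spanner} gives $|v_i\cdot\nu|\leq2n$ for all $i\in\cF$, and the
sum is at least $\nu^\top\Sigma_\cF\nu/(4n^2)\geq q$. Lemma~\ref{lem:standard} now shows
$|\varphi(\nu)|\leq e^{-cq}$, and therefore
\begin{equation}\label{eq:near}
    \sum_{\nu\notin\Lambda,\ \operatorname{dist}_\infty(\nu,\Omega)\leq q^2}
    |c_\nu(g)\varphi(\nu)|\leq(7Rq^2)^ne^{-cq}\|g\|_\infty.
\end{equation}

\emph{Periodization.}
The periodization $g_{\rm per}$ of $g\chi$ is continuous and bounded by $\|g\|_\infty$.
Its Fourier coefficients $c_\nu(g)$ are summable by~\eqref{eq:far}, so
$\E g_{\rm per}(Y)=\sum_{\nu\in\Z^n}c_\nu(g)\varphi(\nu)$.
Lemma~\ref{lem:standard} and~\eqref{eq:covariances} give
$\E e^{\pm12q(Y-y_*)_j}\leq e^{144C/q}\leq2$ for each coordinate. Hence
$\Prob(|Y|_\infty>1/6)\leq4ne^{-q}$, and~\eqref{eq:window} implies
\[
    |\E g(Y)-\E g_{\rm per}(Y)|\leq(ne^{-q/4}+8ne^{-q})\|g\|_\infty.
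\]
With~\eqref{eq:crude}--\eqref{eq:near}, we obtain
$|\mathcal E(g)|\leq\exp(C\bar m^2\log q-cq)\Delta$. Since $q=C_0\bar m^3$, this is at
most $\frac12 2^{-m}q^{-n}\Delta$ for large $C_0$. Adding~\eqref{eq:high}
proves~\eqref{eq:surrogate}.
\end{proof}

The expectations over $Z$ in~\eqref{eq:surrogate} will be integrals of exponentials
over a polytope of dimension $\#\cH$. The next lemma evaluates them by counting. Its
last step is a known way of turning inequalities into equations; see~\cite{NLZ}, and
\cite{Williams} for related reductions for sums of ReLU products over the Boolean cube.

\begin{lemma}\label{lem:counting}
Let $k\geq2$, let $P=\{x\in[0,1]^k:Mx\leq e\}$ be given by at most $2n$ rational
inequalities, and let $\ell(x)=\zeta\cdot x+\zeta_0$ have coefficients in $\Q+\ii\Q$
and satisfy $\operatorname{Re}\ell\leq0$ on $[0,1]^k$. Let $B$ be an upper bound for
the encoding length of these data. Then $\int_P\exp(\ell(x))\,dx$ can be computed with
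error at most $2^{-B}$ using $k^{\cO(n)}\poly(B)$ bit operations and calls to $\SSum$.
Each call has at most $k$ items and length $\poly(B)$.
\end{lemma}
\begin{proof}
\emph{The vertex formula.}
Decide and remove zero rows, and scale the other rows to integers. Replace $e_j$ by
$e_j+\tau^j$ and $\zeta_i$ by $\zeta_i+\tau^i$ for $i\geq1$, where $\tau=2^{-\poly(B)}$.
This changes the integral by at most $\poly(B)\tau$ and keeps
$\operatorname{Re}\ell\leq1$. A nonzero rational polynomial of encoding length
$\poly(B)$ has no root in $(0,2^{-\poly(B)})$. For small enough $\tau$, this has two
consequences. First, the constraints that are active at a point of $P$ have linearly
independent normals. Indeed, a minimal dependency must involve a row of $M$, and the
same combination of the right-hand sides would be a nonzero polynomial vanishing
at~$\tau$. So $P$ is empty or a simple polytope of dimension $k$. Second,
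$\zeta\cdot u\neq0$ for all edge directions $u$. Under these conditions, Brion's
formula~\cite{Brion,Barvinok} states that
\[
    \int_P\exp(\ell(x))\,dx=\sum_v\exp(\ell(v))\,
    \frac{|\det(u_1^v,\ldots,u_k^v)|}{\prod_{j=1}^k(-\zeta\cdot u_j^v)},
\]
where $v$ runs through the vertices and the $u_j^v$ are the edge directions leaving $v$.
We take them to be the negative columns of the inverse of the matrix whose rows are
the active outer normals.

Group the vertices by the set $J$ of active rows of $M$ and the set $J'$ of coordinates
in $(0,1)$. Then $\#J=\#J'$ and $M_{J,J'}$ is invertible, so there are $k^{\cO(n)}$ groups.
Within a group, the candidate vertex is an affine function of the vector $\eps$ of its
remaining, binary coordinates. It is a vertex of this group exactly if it lies in $P$.
This defines a set $E$ of vectors $\eps$ by at most $4n$ linear inequalities. Flipping
one entry of $\eps$ reverses one edge direction and preserves the others. The group
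therefore contributes
\[
    \gamma\sum_{\eps\in E}(-1)^{|\eps|_1}\exp(\alpha\cdot\eps+\alpha_0),
\]
where $\gamma$ and the $\alpha_i$ lie in $\Q+\ii\Q$ and have length $\poly(B)$. The
exponent has real part at most one on $E$. We need each sum up to an error
$2^{-\poly(B)}$.

\emph{Removing the weights.}
Write $-\exp(\alpha_i)$ for $i\geq1$, and $\exp(\alpha_0)$, as $\exp(h_i+\beta_i)$ with
$h_i\in\Z$ and $|\beta_i|\leq5$. On $E$ we have $h\cdot\eps+h_0\leq5k+6$, and terms with
$h\cdot\eps+h_0<-\poly(B)$ are negligible. We treat the remaining $\poly(B)$ values of
$h\cdot\eps$ separately, which adds one equation to the description of $E$. Round the
$\beta_i$ to $\poly(B)$ bits and replace $\exp(\beta\cdot\eps+\beta_0)$ by a Taylor
polynomial of degree $\poly(B)$. After clearing denominators and separating real and
imaginary parts, it remains to compute integers
\[
    \sum_{\eps\in E}F(a\cdot\eps,a'\cdot\eps)
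\]
of length $\poly(B)$, with integer vectors $a,a'$ and an integer polynomial $F$. By the
Chinese remainder theorem, it suffices to do so modulo the primes $p\leq\poly(B)$.
After reducing $a$ and $a'$ modulo $p$, both arguments of $F$ lie in $\{0,\ldots,kp\}$.
We thus only need the number of $\eps\in E$ for each pair of values, which adds two
more equations.

\emph{Removing the inequalities.}
The algorithm of Frank and Tardos~\cite{FT} replaces, in polynomial time, any rational
affine function of $\eps$ by one with integer coefficients of $\cO(k^3)$ bits and the
same sign at every binary point. Consider such an inequality $w_0+w\cdot\eps\geq0$ and put
$f_j(\eps):=\lfloor w_0/2^j\rfloor+\sum_i\lfloor w_i/2^j\rfloor\eps_i$. Then
$0\leq f_j-2f_{j+1}\leq k+1$, and $f_{j_*}\leq0$ for some $j_*=\cO(k^3)$. In particular,
$f_{j+1}\geq0$ implies $f_j\geq0$. The set $\{f_0\geq0\}$ is therefore the disjoint union
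of $\{f_{j_*}=0\}$ and the sets
\[
    \{f_j=y,\ f_{j+1}=-y'\},\qquad0\leq j<j_*,\quad0\leq y\leq k,\quad1\leq y'\leq k+1.
\]
Doing this for all inequalities leaves $k^{\cO(n)}$ systems of integer equations.
Adding the equations of a system with the powers of a sufficiently large integer as
factors gives one equivalent equation, that is, an instance of $\SSum$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $m,n,k\in\N$ with $k\geq18n$. There are uniform deterministic algorithms which
\begin{enumerate}
\item[(a)] given $A\in\Q^{n\times d}$ and $b\in\Q^n$, compute the volume of
$P=\{x\in[0,1]^d:Ax\leq b\}$ with relative error at most $2^{-m}$;
\item[(b)] given a rational ReLU network with $n$ hidden neurons, integrate it to $m$ bits.
\end{enumerate}
Both use at most
\begin{equation}\label{eq:cost}
    \poly(\Bin)\,2^{\cO(nm/k)}(m+k)^{\cO(n)}
\end{equation}
bit operations and calls to $\SSum$. Each call has at most $k$ items and length
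$\poly(\Bin,m,k)$. The cost of answering the calls is not part of~\eqref{eq:cost}.
\end{theorem}
\begin{proof}
We prove (a) under the weaker condition $k\geq9n$ and deduce (b) at the end. Put
$r:=\lfloor k/n\rfloor-1\geq8$ and use the parameters~\eqref{eq:parameters}. In this
proof, $\poly$ stands for a polynomial in $\Bin,m,k$.

\emph{From a volume to a density.}
We may assume that the rows of $A$ are nonzero and that $A,b$ are integral. Linear
programming decides whether $P$ has an interior point. If not, we return zero. Otherwise
it gives a point $x^\circ$ that satisfies all inequalities, including those of the cube,
with slack at least $2^{-\poly}$. In particular, $\vol P\geq2^{-\poly}$. With the rows
$A_j$ of $A$, set $U:=1+\max_j(|b_j|+|A_j|_1)$ and
\[
    \widehat A:=(A\mid UI\mid\tau I\mid\cdots\mid\tau I)=(a_1,\ldots,a_D),
\]
with $r+q$ copies of $\tau I$. Thus $D=d+n(r+q+1)\leq dq^2$. For $x$ uniform on $[0,1]^D$,
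let $\rho$ be the continuous density of $S:=\widehat Ax-b$. Integrating out the variables
of the block $UI$ shows
\[
    U^n\rho(0)=\Prob\bigl(Ax'+\tau(u_1+\cdots+u_{r+q})\leq b\bigr),
\]
where $x'\in[0,1]^d$ and $u_j\in[0,1]^n$ are the other blocks of $x$. Each $A_jx'$ has a
density bounded by one, so this probability differs from $\vol P$ by at most
$n(r+q)\tau$. Choose $\tau=2^{-\poly}$ such that this number is smaller than both
$2^{-m-2}\vol P$ and the slack of $x^\circ$. Setting all entries of the $u_j$ to $1/2$ and
solving for the block $UI$, we extend $x^\circ$ to a point
$x^*\in[\gamma,1-\gamma]^D$ with $\widehat Ax^*=b$ and $\gamma=2^{-\poly}$.

\emph{Moving the mean to the origin.}
To control the relative error, we use the maximum entropy change of measure of Barvinok
and Hartigan~\cite{BH}. Consider the convex function $\psi(\lambda):=\ln\E e^{\lambda\cdot S}$.
Integrating only over $x^*+[-\gamma,\gamma]^D$ and using $\sinh(y)/y\geq1+y^2/6$ and
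$|\widehat A^\top\lambda|\geq|\lambda|$, we find
\[
    e^{\psi(\lambda)}\geq(2\gamma)^D(1+\gamma^2|\lambda|^2/6).
\]
As $\psi(0)=0$, the minimum of $\psi$ lies in $[-\poly,0]$ and is attained in a ball of
radius $2^{\poly}$. The function $\psi$ is a sum of $D+1$ elementary terms and can be
evaluated to $j$ bits in time polynomial in $j$ and the input length. The ellipsoid
method~\cite[Section~4.3]{GLS} thus finds, in polynomial time, a rational $\lambda$ with
$\psi(\lambda)\leq\min\psi+\delta$. Here $\delta\leq1/4$ is a small absolute constant.

From now on, let $x$ have the density $e^{\lambda\cdot S-\psi(\lambda)}$ on $[0,1]^D$. Its
coordinates are independent, with densities proportional to $e^{\theta_ix_i}$, where
$\theta_i:=a_i\cdot\lambda$. These densities are bounded by $1+|\theta_i|\leq2^{\poly}$.
The new density $\rho_\lambda$ of $S$ satisfies $\rho(0)=e^{\psi(\lambda)}\rho_\lambda(0)$.
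Compute a rational $\varsigma_i$ between the standard deviation of $x_i$ and twice that
value. Then the variables $X_i:=(x_i-\E x_i)/\varsigma_i$ are standard, the vectors
$v_i:=\varsigma_ia_i$ are rational, and $S=\mu+\sum_iv_iX_i$ with $\mu:=\E S$.
If $u^\top\Sigma u=\delta$, then all $|u\cdot v_i|\leq1/2$, and Lemma~\ref{lem:standard} gives
\[
    e^{-\delta}\leq e^{\psi(\lambda+u)-\psi(\lambda)}=\E e^{u\cdot S}\leq e^{u\cdot\mu+C\delta}.
\]
Hence $|\Sigma^{-1/2}\mu|\leq(C+1)\sqrt\delta\leq1/18$ for small $\delta$. The covariance
of $S$ lies between $\Sigma/4$ and $\Sigma$, so~\eqref{eq:LV} yields
\begin{equation}\label{eq:lower}
    \rho_\lambda(0)\geq C^{-n}\Delta.
\end{equation}

\emph{Choosing the head.}
We choose $J_0,\ldots,J_{r+q}$ in turn as approximate barycentric spanners~\cite{AwK}
of the unused vectors $v_i$. These vectors span $\R^n$ at each stage, because there are
at least $r+q+1$ multiples of every coordinate vector and a basis contains at most one
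of them. Start from any basis of unused vectors. While some unused vector has a
coefficient of modulus larger than two in this basis, exchange it for the corresponding
basis vector. Each exchange at least doubles the modulus of the determinant, which stays
in $[2^{-\poly},2^{\poly}]$. After polynomially many steps, \eqref{eq:spanner} holds.

Symmetric Gaussian elimination and a diagonal scaling by powers of two give a rational
matrix $T$ with $q^{-6}I\preceq T(\Sigma_{J_r}+\Sigma_\cF)T^\top\preceq q^{-5}I$.
Multiply $a_i$, $v_i$, and $b$ by $T$, without changing the distribution of $x$. This
divides both $\rho_\lambda(0)$ and $\Delta$ by the known number $|\det T|$ and
preserves~\eqref{eq:spanner} and~\eqref{eq:lower}. We may therefore
assume~\eqref{eq:normalization}. Choose $y_0\in\Q^n$ within $1/12$ of the mean of
$\sum_{i\in\cT}a_ix_i$ and put
\[
    Y:=\sum_{i\in\cT}a_ix_i-y_0,\qquad Z:=b-y_0-\sum_{i\in\cH}a_ix_i.
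\]
Then $S=Y-Z$ and $\rho_\lambda(0)=\E G(Y)$ in the notation of Lemma~\ref{lem:surrogate}.
By~\eqref{eq:lower}, the sum in~\eqref{eq:surrogate} approximates $\rho_\lambda(0)$ with
relative error at most $2^{-m}(C/q)^n\leq2^{-m-2}$.

\emph{Evaluating the sum.}
The numbers $\#\Lambda$, $q^n$, $1/\Delta$, and all scaling factors above and their
reciprocals are at most $2^{\poly}$. It thus suffices to compute every term with absolute
error $2^{-\poly}$ to keep the additional relative error below $2^{-m-2}$.
The factor $\E e^{2\pi\ii\nu\cdot Y}$ is a product of elementary one-dimensional
integrals and takes polynomial time. The other factor is an integral over the
$n(r+1)\leq k$ head variables, restricted by the $2n$ inequalities $|Z_j|\leq1/2$. On this
polytope, $\chi(Z)$ is a combination of $(4q+1)^n$ exponentials with rational
coefficients of modulus at most one. The joint density of the head variables is a
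constant of size at most $2^{\poly}$ times the exponential of a nonpositive rational
affine function. After rounding $\pi$ to polynomially many bits,
Lemma~\ref{lem:counting} applies to each term.

We return the real part of the result, multiplied by $U^ne^{\psi(\lambda)}|\det T|$ and
rounded. The three relative errors combine to at most
$(1+2^{-m-2})^3-1\leq2^{-m}$. By~\eqref{eq:Lambda}, the cost is
\[
    4^tq^{6n}(4q+1)^nk^{\cO(n)}\poly=2^{\cO(m/r)}(m+k+\log d)^{\cO(n)}\poly.
\]
Since $r\geq k/(2n)$ and $(\ln d)^a\leq a^ad$ for $a\geq1$, this is bounded
by~\eqref{eq:cost}.

\emph{From networks to volumes.}
Call a neuron active at $x$ if its preactivation is positive. For each of the $2^n$
activation patterns, replace $\sigma$ by the identity at active neurons and by zero at
the others. All preactivations and the output $\ell$ then become affine functions of
encoding length $\poly(\Bin)$. By induction over the layers, the set $P'$ of inputs with
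this pattern is described by the signs of these $n$ preactivations. Constant ones are
checked directly. Making the other inequalities weak changes $P'$ by a null set. For a
rational $M>\max_{[0,1]^d}|\ell|$,
\[
    \int_{P'}\sigma(\pm\RPhi(x))\,dx
    =M\vol\{(x,y)\in[0,1]^{d+1}:x\in P',\ My\leq\pm\ell(x)\}.
\]
Each volume involves at most $n+1$ inequalities, and $k\geq9(n+1)$, so (a) applies. The
signed sum of these $2^{n+1}$ nonnegative numbers is the integral, and their sum is the
$L^1$ norm. This proves~\eqref{eq:goal}.
\end{proof}

\begin{corollary}\label{cor:runtime}
Both tasks in Theorem~\ref{thm:main} can be solved deterministically, without an oracle, in
\begin{equation}\label{eq:runtime}
    \poly(\Bin)\,2^{\cO(\sqrt{nm})}(m+n)^{\cO(n)}
\end{equation}
bit operations. In particular, there is an absolute constant $c>0$ such that, for every
integer $N\geq4$ and every rational ReLU network with $1\leq n\leq c\log N/\log\log N$
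hidden neurons, $\poly(\Bin)N$ bit operations suffice to compute $Q\in\Q$ with
\[
    \Bigl|Q-\int_{[0,1]^d}\RPhi(x)\,dx\Bigr|\leq N^{-c(\log N)/n}\,\|\RPhi\|_{L^1([0,1]^d)}.
\]
\end{corollary}
\begin{proof}
Take $k=18n+\lceil\sqrt{nm}\rceil$ and answer each call by enumerating at most $2^k$
subsets. For the second statement, choose an integer $m$ between $c(\log N)^2/n$ and twice
that number. For small $c$, we have $\sqrt{nm}\leq\sqrt{2c}\log N$ and
$n\log(m+n)\leq2c\log N$, so~\eqref{eq:runtime} is at most $\poly(\Bin)N$.
\end{proof}

\begin{remark}[One hidden layer of any width]
For $L=2$, the neurons can be integrated one at a time. If $\ell(x)=w\cdot x+b$ and
$a:=\sigma(\min_{[0,1]^d}\ell)$, then $\sigma(\ell)=a+\sigma(\ell-a)$ and
$0\leq\sigma(\ell-a)\leq|w|_1$ on the cube. Applying Corollary~\ref{cor:runtime} with $n=1$
to each $\sigma(\ell-a)$ gives the error $2^{-m}\|W_2\|_\infty\|W_1\|_\infty$ in
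$\poly(\Bin)2^{\cO(\sqrt m)}$ bit operations, for every width. The product of the two
row-sum norms is the constant $K_\Phi$ of~\cite{FGZ}.
\end{remark}

\section{Counting via quadrature}\label{sec:lower}

We now show that $m$ bits of integrals of networks with $\cO(n)$ neurons determine counts
over about $\sqrt{nm}$ variables. Call an instance of $\SSum$ \emph{short} if
$0\leq w_i<4^k$ for $1\leq i\leq k$ and $0\leq w_0<k4^k$. Part (a) below is the argument of
Dyer and Frieze~\cite{DF} with the precision made explicit. Part (b) gives the dependence
on $n$.

\begin{theorem}\label{thm:converse}
A short instance of $\SSum$ with $k\geq2$ items can be solved deterministically in each of
the following ways, using rational networks of encoding length $\poly(k)$:
\begin{enumerate}
\item[(a)] with $\poly(k)$ bit operations and integrations, to $m=\cO(k^2)$ bits, of
networks with one hidden neuron;
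\item[(b)] for any integer $1\leq n\leq k/\log k$, with $k^{\cO(n)}$ bit operations and
integrations, to $m=\cO(k^2/n)$ bits, of networks with two hidden layers and at most
$2n+3$ hidden neurons.
\end{enumerate}
The networks in \textup{(b)} take values in $[0,1]$, and absolute error $2^{-m}$ suffices.
\end{theorem}
\begin{proof}
\emph{One neuron.}
For $s=0,\ldots,k$, put $w_i':=w_i+k4^k$ and $z:=w_0+sk4^k$. The solutions of
$w'\cdot\eps=z$ are the original solutions with $|\eps|_1=s$. Integrating one variable at
a time gives
\[
    F(y):=\int_{[0,1]^k}\sigma(y-w'\cdot x)\,dx
    =\frac1{(k+1)!\prod_iw_i'}\sum_{\eps\in\{0,1\}^k}(-1)^{|\eps|_1}\sigma(y-w'\cdot\eps)^{k+1}.
\]
For $y\in\Z$, the function $F$ is a polynomial on $[y,y+1]$. Its $(k+1)$-st difference
yields
\[
    \sum_{w'\cdot\eps\leq y}(-1)^{|\eps|_1}
    =(k+1)^{k+1}\Bigl(\prod_iw_i'\Bigr)\sum_{j=0}^{k+1}(-1)^{k+1-j}\binom{k+1}{j}
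    F\Bigl(y+\frac j{k+1}\Bigr).
\]
For $y\in\{z-1,z\}$, the coefficients are $2^{\cO(k^2)}$ and the values of $F$ are at most
$2^{\cO(k)}$. Thus $\cO(k^2)$ bits determine the integers on the left. Their difference is
$(-1)^s$ times the desired count.

\emph{Splitting the equation into digits.}
For (b), write the $w_i$ with $n$ digits in base $2^p$, where $p:=\lceil2k/n\rceil$, and
leave the leading digit of $w_0$ unrestricted. A solution determines the $n-1$ carries in
the addition of its items and its size $s=|\eps|_1$, all in $\{0,\ldots,k\}$. Enumerating
these values splits the count into $(k+1)^n$ counts for integer systems $W\eps=z$. Here
$W$ has $n'\leq n+1$ rows with entries in $[0,2^p]$, and one equation is $|\eps|_1=s$.
Zero rows are decided and removed. Fix one system and let $\mathcal N$ be its number of
solutions.

\emph{From a count to an integral.}
The function $\beta(y):=\prod_{j=1}^{n'}\sigma(1-4y_j^2)^{k+1}$ belongs to $C^k(\R^{n'})$.
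It equals one at the origin and zero at all other integer points. The fundamental
theorem of calculus in each of $x_1,\ldots,x_k$ shows
\[
    (-1)^{k-s}\mathcal N=\sum_{\eps\in\{0,1\}^k}(-1)^{k-|\eps|_1}\beta(W\eps-z)
    =\int_{[0,1]^k}g(Wx-z)\,dx,
\]
where $g$ is obtained by differentiating $\beta$ once along each column of $W$. The
function $g$ vanishes outside $[-1/2,1/2]^{n'}$. Inside, it is a polynomial of degree at
most $2k+2$ in each variable, and derivatives below refer to this polynomial. With
$h:=1/(8(k+1)^2)$, Markov's inequality for polynomials shows that each partial derivative
increases the maximum norm on the box by at most the factor $1/h$. Therefore
\begin{equation}\label{eq:markov}
    h^{|\alpha|_1}|\partial^\alpha g|\leq(n'2^p/h)^k
    \quad\text{on }[-1/2,1/2]^{n'}\text{ for all }\alpha\in\N_0^{n'}.
\end{equation}

\emph{From the integral to volumes.}
Divide the box into $h^{-n'}$ cells $a+[0,h]^{n'}$ and expand $g$ in each cell at its
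corner $a$. For $0\leq y\leq1$, the number $y^j/j!$ is the volume of
$\{u\in[0,1]^j:\sum_iu_i\leq y\}$. The preimages of the cell boundaries are null sets,
since $W$ has no zero row. We obtain
\begin{equation}\label{eq:volumes}
    (-1)^{k-s}\mathcal N=\sum_a\ \sum_{\alpha\in\{0,\ldots,2k+2\}^{n'}}
    h^{|\alpha|_1}\partial^\alpha g(a)\vol P_{a,\alpha},
\end{equation}
where $P_{a,\alpha}$ consists of all $(x,u)\in[0,1]^{k+|\alpha|_1}$ with
\[
    a_j+h\sum_{i=1}^{\alpha_j}u_{j,i}\leq(Wx-z)_j\leq a_j+h,\qquad j=1,\ldots,n'.
\]
The sum has $k^{\cO(n)}$ terms. Its coefficients can be computed in time $k^{\cO(n)}$ by
differentiating polynomials in the monomial basis.

Write the inequalities as $\ell_j\leq0$, $j=1,\ldots,2n'$, with nonconstant affine
functions that have integer coefficients. The network
$\sigma\bigl(1-2^m\sum_j\sigma(\ell_j)\bigr)$ has $2n'+1\leq2n+3$ hidden neurons and values
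in $[0,1]$. It differs from the indicator function of $P_{a,\alpha}$ only where
$0<\ell_j<2^{-m}$ for some $j$, which is a set of measure at most $2n'2^{-m}$. Integrating
it with error $2^{-m}$ thus gives the volume with error $(2n'+1)2^{-m}$.
By~\eqref{eq:markov}, the total error in~\eqref{eq:volumes} is below $1/2$ for some
$m=\cO(kp+k\log k)=\cO(k^2/n)$, and rounding recovers $\mathcal N$.
\end{proof}

\begin{corollary}\label{cor:equivalence}
For randomized algorithms with error probability at most $1/3$, the following statements
are equivalent. Implied constants may depend on $\delta$.
\begin{enumerate}
\item[(i)] For every $\delta>0$, $\SSum$ with $k$ items can be solved in time
$\poly(\Bin)2^{\delta k}$.
\item[(ii)] For every $\delta>0$, rational ReLU networks with $n$ hidden neurons can be
integrated to $m$ bits in time $\poly(\Bin)2^{\delta\sqrt{nm}}(m+n)^{\cO(n)}$.
\item[(iii)] For every $\delta>0$, rational ReLU networks with one hidden neuron can be
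integrated to $m$ bits in time $\poly(\Bin)2^{\delta\sqrt m}$.
\end{enumerate}
They also hold if, for some polynomial-time computable $n=n(k)=o(k/\log k)$, the
integrations in Theorem~\ref{thm:converse}\textup{(b)} can be done in time
$\poly(\Bin)2^{o(\sqrt{nm})}$.
\end{corollary}
\begin{proof}
Taking the median of logarithmically many repetitions makes all calls in a reduction
correct with high probability. To deduce (ii) from (i), use Theorem~\ref{thm:main} with
$k=18n+\lceil a\sqrt{nm}\rceil$. Choose the constant $a$ so large that the exponent
$\cO(nm/k)$ is at most $\delta\sqrt{nm}/4$, and apply (i) with $\delta/(4a)$.
Statement (iii) follows from (ii) with $n=1$ and a smaller $\delta$.

For the remaining implications, we make instances short by the usual hashing argument.
By~\cite{FT}, we may assume that the $w_i$ have $\cO(k^3)$ bits. Each nonzero number
$w\cdot\eps-w_0$ then has $\cO(k^3)$ prime factors. A random prime $p<4^k$ divides one of
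these at most $2^k$ numbers with probability $\cO(k^42^{-k})$. If it does not, the count
is the sum of the counts for the short instances with items $w_i\bmod p$ and targets
$(w_0\bmod p)+jp$, $0\leq j<k$. Now Theorem~\ref{thm:converse}(a) shows that (iii)
implies (i), since $\sqrt m=\cO(k)$. The last assertion follows from
Theorem~\ref{thm:converse}(b), since $\sqrt{nm}=\cO(k)$ and $k^{\cO(n)}=2^{o(k)}$.
\end{proof}

For $m$ of order $k^2/n$, the condition $n=o(k/\log k)$ reads $n=o(m/\log^2m)$. In this
range, \eqref{eq:runtime} equals $\poly(\Bin)2^{\cO(\sqrt{nm})}$, so its exponent is
optimal up to a constant factor unless (i) holds. To our knowledge, (i) is open. The
recent improvements~\cite{OpenAISS,LY} on the $2^{k/2}$ algorithm of Horowitz and
Sahni~\cite{HS} are still exponential, already for the decision problem. The algorithm
of~\cite{ETH} does not give (i) through the direct encoding, because a short instance
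has about $k^2$ bits.

\begin{remark}[The number of neurons]
Suppose that, for every $\gamma>0$, work $\poly(\Bin)N$ gave the error
$N^{-\gamma}\|\RPhi\|_{L^1}$ for all networks with $n\leq\gamma\log N$. Then (i) would
follow. Indeed, put $M:=k2^{k+3}$ and
\[
    y(x):=\sum_{i=1}^kw_i\bigl[\sigma(M(x_i-\tfrac12))-\sigma(M(x_i-\tfrac12)-1)\bigr]-w_0.
\]
The network $\sigma(1-\sigma(y)-\sigma(-y))$ has $2k+3$ hidden neurons. Outside a set of
measure $2^{-k-3}$, it indicates whether the rounded vector $x$ is a solution. So $k+3$
bits of its integral determine the count, and $N=2^{\lceil(2k+3)/\gamma\rceil}$ suffices.
Unless (i) holds, the range of $n$ in which Corollary~\ref{cor:runtime} gives
superalgebraic convergence is thus optimal up to a factor of order $\log\log N$. We do not
know whether this factor can be removed.
\end{remark}

\begin{thebibliography}{99}
\bibitem{AK} E.~Ando and S.~Kijima. An FPTAS for the volume computation of 0-1 knapsack
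polytopes based on approximate convolution. \emph{Algorithmica} 76 (2016).
\bibitem{AwK} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing.
\emph{J. Comput. System Sci.} 74 (2008).
\bibitem{BBMPZ} S.~Baharlouei, I.~Brevis, R.~Menezes, D.~Pardo, and K.~G.~van der Zee.
Exact integration of ReLU-type neural networks for solving PDEs. arXiv:2611.34085.
\bibitem{Barvinok} A.~Barvinok. Computing the volume, counting integral points, and
exponential sums. \emph{Discrete Comput. Geom.} 10 (1993).
\bibitem{BH} A.~Barvinok and J.~A.~Hartigan. Maximum entropy Gaussian approximations for the
number of integer points and volumes of polytopes. \emph{Adv. Appl. Math.} 45 (2010).
\bibitem{Brion} M.~Brion. Points entiers dans les poly\`edres convexes.
\emph{Ann. Sci. \'Ecole Norm. Sup.} 21 (1988).
\bibitem{BG} H.-J.~Bungartz and M.~Griebel. Sparse grids. \emph{Acta Numerica} 13 (2004).
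\bibitem{DF} M.~Dyer and A.~Frieze. On the complexity of computing the volume of a
polyhedron. \emph{SIAM J. Comput.} 17 (1988).
\bibitem{DFK} M.~Dyer, A.~Frieze, and R.~Kannan. A random polynomial-time algorithm for
approximating the volume of convex bodies. \emph{J. ACM} 38 (1991).
\bibitem{FGZhard} M.~Feischl, B.~Gr\"a\ss le, and F.~Zehetgruber. Computational math with
neural networks is hard. arXiv:2505.17751.
\bibitem{FGZ} M.~Feischl, B.~Gr\"a\ss le, and F.~Zehetgruber. Fast quadrature of neural
networks via $\#$SAT. arXiv:2611.40815.
\bibitem{FT} A.~Frank and \'E.~Tardos. An application of simultaneous Diophantine
approximation in combinatorial optimization. \emph{Combinatorica} 7 (1987).
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and
Combinatorial Optimization}. Springer, 1988.
\bibitem{GMP} J.~Gr\"undler, M.~Maibaum, and P.~Petersen. Certified and accurate computation
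of function space norms of deep neural networks. arXiv:2603.06431.
\bibitem{Gunluk} K.~Gunluk. Deterministic volume estimation of truncated hypercubes.
arXiv:2605.19809.
\bibitem{HS} E.~Horowitz and S.~Sahni. Computing partitions with applications to the
knapsack problem. \emph{J. ACM} 21 (1974).
\bibitem{Lawrence} J.~Lawrence. Polytope volume computation. \emph{Math. Comp.} 57 (1991).
\bibitem{LY} B.~Li and L.~Ye. Subset Sum via partial match. arXiv:2610.10446.
\bibitem{LS} J.~Li and T.~Shi. A fully polynomial-time approximation scheme for
approximating a sum of random variables. \emph{Oper. Res. Lett.} 42 (2014).
\bibitem{LV} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling
algorithms. \emph{Random Structures Algorithms} 30 (2007).
\bibitem{NLZ} J.~Nederlof, E.~J.~van Leeuwen, and R.~van der Zwaan. Reducing a target
interval to a few exact queries. \emph{Proc. MFCS}, 2012.
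\bibitem{ETH} OpenAI. The Exponential Time Hypothesis is false. Preprint,
\url{https://github.com/openai/math}, 2026.
\bibitem{OpenAISS} OpenAI. Subset Sum in time $O(2^{0.49n})$. Preprint,
\url{https://github.com/openai/math}, 2026.
\bibitem{Servedio} R.~Servedio. Every linear threshold function has a low-weight
approximator. \emph{Comput. Complexity} 16 (2007).
\bibitem{Williams} R.~R.~Williams. Limits on representing Boolean functions by linear
combinations of simple functions: thresholds, ReLUs, and low-degree polynomials.
arXiv:1802.09121.
\end{thebibliography}
\end{document}
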